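\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Expanding a Sinusoidal Neuron with a Single Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{sinusoidal neuron} is the sine of an affine combination of $n$ sinusoids. Novello proved that it equals a \textit{harmonic sum} whose frequencies are integer combinations of the input frequencies and whose amplitudes are products of Bessel functions. The proofs known to us quote the case $n=1$, which is the Jacobi--Anger expansion, and then multiply $n$ infinite series.

We give a proof in one stage. We treat the input phases as independent variables, write out one exponential series, and read off the amplitudes with one integral. No special case is proved beforehand, no two infinite series are multiplied, and only the definition of the Bessel functions is used. The same lines give absolute and uniform convergence, and a truncation error that depends on the weights only through their $\ell^1$ norm.
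\end{abstract}
\maketitle

\section{Introduction}

A \textit{sinusoidal network} is a multilayer perceptron activated by the sine. Such networks are a common representation of images and surfaces~\cite{sitzmann}, so it is useful to know which frequencies they contain. With one hidden layer of \textit{width} $n$, the network has the form
\begin{equation}\label{e-network}
f(x)=\sum_{r=1}^n c_r\sin\Big(\sum_{j=1}^n a_{rj}\sin(\omega_jx+\varphi_j)+b_r\Big)+d,
\end{equation}
with real parameters. The inner sines are the \textit{input neurons} and the outer ones are the \textit{hidden neurons}.

The main theorem of Novello~\cite[Theorem~1]{novello} expands each hidden neuron as a sum of harmonics with explicit amplitudes. It is proved there by induction on the width. The simplest earlier proof we know is that of Y\"uce et al.~\cite[Appendix~A.2]{yuce}, who state the formula without biases and obtain it by multiplying $n$ Jacobi--Anger expansions. This route is also taken in~\cite{lift} and, with the bias, in~\cite{feng}. The formula has an older history in the study of frequency modulation~\cite{lebrun}.

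Both the induction and the product take width one for granted, and that case contains the analytic work: showing that the series converges to the right function. Here we show that all widths can be treated at once, with no more work than the textbook proof spends on width one. The text is organized as follows.
\begin{itemize}
\item We prove the expansion for every width and all real parameters, and compare the argument with the earlier ones (Sec~\ref{s-neurons}).
\item We read a bound for the truncation error off the proof (Sec~\ref{s-bound}).
\item We pass from neurons to networks (Sec~\ref{s-networks}) and record consequences for initialization and periodicity (Sec~\ref{s-applications}).
\end{itemize}

\section{Sinusoidal Neurons}\label{s-neurons}

Fix $a,\omega,\varphi\in\R^n$ and $b\in\R$. The \textit{sinusoidal neuron} with these weights, frequencies, phases, and bias is
$$h(x)=\sin\Big(\sum_{j=1}^n a_j\sin(\omega_jx+\varphi_j)+b\Big).$$
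We write $A=|a_1|+\dots+|a_n|$ and reserve $i$ for the imaginary unit.

As in~\cite{novello}, the \textit{Bessel functions} $J_k$, $k\in\Z$, are defined by Bessel's integral:\footnote{We use the standard normalization~\cite[9.1.21]{AS}. The factor $1/\pi$ is missing in the display in~\cite{novello}.}
\begin{equation}\label{e-bessel}
J_k(s)=\frac1\pi\int_0^\pi\cos(k\tau-s\sin\tau)\,d\tau
=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(s\sin\tau-k\tau)}\,d\tau .
\end{equation}
The two integrals agree because $s\sin\tau-k\tau$ is odd in $\tau$. The first one shows that $J_k(s)$ is real for real $s$.

\begin{theorem}[{\cite[Theorem~1]{novello}}]\label{t-main}
For every $x\in\R$,
\begin{equation}\label{e-main}
h(x)=\sum_{\bk\in\Z^n}\alpha_\bk(a)\sin\big(\ip{\bk}{\omega x+\varphi}+b\big),
\qquad \alpha_\bk(a)=\prod_{j=1}^nJ_{k_j}(a_j).
\end{equation}
\end{theorem}

We will also obtain $\sum_\bk|\alpha_\bk(a)|\le e^A$. Thus the series converges absolutely and uniformly, and the order of summation is irrelevant.

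One remark explains the proof. Different vectors $\bk$ may give the same frequency $\ip{\bk}{\omega}$, so averaging in $x$ cannot always isolate an amplitude. We therefore replace the phases $\omega_jx+\varphi_j$ by \textit{independent variables} $t_j$. An average then isolates each amplitude, and it splits into $n$ copies of~\eqref{e-bessel}.

\begin{proof}[Proof of Theorem~\ref{t-main}]
For $t\in\R^n$ put
$$z(t)=i\sum_{j=1}^na_j\sin t_j=\sum_{j=1}^n\Big(\frac{a_j}{2}e^{it_j}-\frac{a_j}{2}e^{-it_j}\Big).$$
The moduli of these $2n$ terms add up to $A$. So $z^m/m!$ multiplies out into finitely many constant multiples of harmonics $e^{i\ip{\bk}{t}}$, $\bk\in\Z^n$, whose moduli add up to $A^m/m!$. The total over all $m$ is $e^A<\infty$, hence in $e^z=\sum_{m\ge0}z^m/m!$ we may collect the terms with the same $\bk$:
\begin{equation}\label{e-collect}
e^{z(t)}=\sum_{\bk\in\Z^n}\gamma_\bk\,e^{i\ip{\bk}{t}},\qquad \sum_{\bk\in\Z^n}|\gamma_\bk|\le e^A .
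\end{equation}
This series converges uniformly, so we may divide it by one harmonic and average term by term over $[-\pi,\pi]^n$. Nonconstant harmonics average to zero, which leaves
\begin{equation}\label{e-average}
\gamma_\bk=\frac1{(2\pi)^n}\int_{[-\pi,\pi]^n}\prod_{j=1}^ne^{i(a_j\sin t_j-k_jt_j)}\,dt=\prod_{j=1}^nJ_{k_j}(a_j)\in\R .
\end{equation}
Now set $t=\omega x+\varphi$ in~\eqref{e-collect}, multiply by $e^{ib}$, and take imaginary parts.
\end{proof}

Real parts give the same formula with cosine as the outer activation. The case $n=1$ of \eqref{e-collect} and~\eqref{e-average} is the \textit{Jacobi--Anger expansion}
\begin{equation}\label{e-JA}
e^{is\sin\tau}=\sum_{k\in\Z}J_k(s)e^{ik\tau},
\end{equation}
which is here a consequence of the proof.

\medskip

Novello~\cite{novello} starts by quoting the real and imaginary parts of~\eqref{e-JA}. The induction then carries the sine and cosine formulas together. Each step multiplies two series, separates even from odd indices, and recombines them through $J_{-k}=(-1)^kJ_k$. None of these operations occurs above.

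Y\"uce et al.~\cite{yuce} also quote~\eqref{e-JA}. That identity is equivalent to Theorem~\ref{t-main} for $n=1$ (take $b=0$ and $b=\pi/2$), so its proof belongs in the comparison. One can derive it from~\eqref{e-bessel} by the convergence theorem for Fourier series, which needs its own proof. Otherwise one uses the classical generating function argument (see~\cite[Chapter~II]{watson}), and the complete product proof runs as follows:
\begin{enumerate}
\item[(a)] split $e^{is\sin\tau}$ into two exponentials and multiply their power series;
\item[(b)] collect terms, using absolute convergence;
\item[(c)] integrate term by term to identify the coefficients with~\eqref{e-bessel};
\item[(d)] multiply $n$ of the resulting series, using absolute convergence again;
\item[(e)] take imaginary parts.
\end{enumerate}
Our proof applies (b), (c), and (e) directly to the series that defines $e^z$. The two multiplications of infinite series, (a) and (d), disappear, and so does the intermediate result~\eqref{e-JA}. In their place we only expand a power of a finite sum and factor an integral with separated variables.

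The saving is modest, since the product proof is already short, and it is measured from the definition~\eqref{e-bessel}. If the width-one case is granted without proof, steps (d) and (e) remain the quicker way to finish.

The ingredients are classical. Equation~\eqref{e-collect} is an instance of the fact that absolutely convergent Fourier series form a Banach algebra, the algebra of Wiener~\cite{wiener}. Viewing a quasi-periodic function as the restriction of a periodic function of several variables goes back to Bohl and Bohr. Closest to our first step, Y\"uce et al.~\cite[Theorem~1]{yuce} expand powers of a harmonic sum to locate the frequencies of networks with polynomial activations. In both~\cite{yuce} and~\cite{novello} this is regarded as an approximation to the sine. The proof above shows that it is exact in the limit and, with independent phases, also gives the amplitudes. We have not seen Theorem~\ref{t-main} proved in this way, and we claim only this arrangement of the argument.

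\subsection{Upper bound for the discarded amplitudes}\label{s-bound}

The proof also tells us how much is lost when the expansion is truncated. Let $|\bk|_1=|k_1|+\dots+|k_n|$.

\begin{theorem}\label{t-tail}
For every integer $M\ge0$,
$$\sum_{|\bk|_1\ge M}|\alpha_\bk(a)|\;\le\;\sum_{m\ge M}\frac{A^m}{m!}\;\le\;2^{-M}e^{2A}.$$
\end{theorem}

\begin{proof}
Each factor of $z^m$ changes one coordinate of $\bk$ by $\pm1$, so the harmonics in $z^m$ satisfy $|\bk|_1\le m$. Hence the coefficients $\gamma_\bk=\alpha_\bk(a)$ with $|\bk|_1\ge M$ collect only terms from the powers $m\ge M$. The moduli of all terms from these powers add up to $\sum_{m\ge M}A^m/m!$. For the second inequality, use $A^m\le2^{-M}(2A)^m$ for $m\ge M$.
\end{proof}

This estimate can also be obtained by summing the bound for individual amplitudes in~\cite[Theorem~2]{novello}. That bound rests on a quoted inequality for $J_k$, which we do not need.

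\section{Sinusoidal networks with one hidden layer}\label{s-networks}

We return to the network~\eqref{e-network}. Let $a^r=(a_{r1},\dots,a_{rn})$ be the weights of its $r$th hidden neuron, and put $A_*=\max_r|a^r|_1$. The next result is~\cite[Theorem~4]{novello} with an error term.

\begin{theorem}\label{t-network}
The network $f$ satisfies
\begin{equation}\label{e-network-sum}
f(x)=d+\sum_{\bk\in\Z^n}\Big(P_\bk\cos\big(\ip{\bk}{\omega}x\big)+Q_\bk\sin\big(\ip{\bk}{\omega}x\big)\Big),
\end{equation}
with the absolutely summable coefficients
$$P_\bk=\sum_{r=1}^nc_r\alpha_\bk(a^r)\sin\big(\ip{\bk}{\varphi}+b_r\big),\quad
Q_\bk=\sum_{r=1}^nc_r\alpha_\bk(a^r)\cos\big(\ip{\bk}{\varphi}+b_r\big).$$
Discarding the terms with $|\bk|_1\ge M$ changes $f(x)$ by at most $|c|_1\,2^{-M}e^{2A_*}$.
\end{theorem}

\begin{proof}
By the addition formula for the sine, the $\bk$th term of~\eqref{e-network-sum} equals
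$$\sum_{r=1}^nc_r\alpha_\bk(a^r)\sin\big(\ip{\bk}{\omega x+\varphi}+b_r\big).$$
So Theorem~\ref{t-main}, applied to each hidden neuron, gives~\eqref{e-network-sum}. This term, $P_\bk$, and $Q_\bk$ are each at most $\sum_r|c_r||\alpha_\bk(a^r)|$ in modulus. Theorem~\ref{t-tail} gives the remaining claims.
\end{proof}

\section{Applications}\label{s-applications}

\subsection{Truncation at initialization}

The initialization of Sitzmann et al.~\cite{sitzmann}, in the form used in~\cite{novello}, has $|a_{rj}|,|c_r|\le\sqrt{6/n}$. Then $A_*$ and $|c|_1$ are at most $\sqrt{6n}$. Since $e^2<8$, Theorem~\ref{t-network} shows that keeping the terms with $|\bk|_1<M$ approximates $f$ within $\varepsilon\in(0,1)$ on all of $\R$ whenever
$$M\ge3\sqrt{6n}+\log_2\frac{\sqrt{6n}}{\varepsilon}.$$

\subsection{Fourier series of periodic networks}

Suppose that $\omega=\frac{2\pi}{T}\bl$ with $\bl\in\Z^n$, so that $f$ has period $T$. Absolute summability lets us collect the terms of~\eqref{e-network-sum} with the same value of $|\ip{\bk}{\bl}|$. The result is a uniformly convergent trigonometric series of period $T$ with sum $f$, so it is the Fourier series of $f$. This aggregation of equal frequencies is also discussed in~\cite{tuner}.

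\end{document}
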